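\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newcommand{\CS}{\mathsf{CS}}
\newcommand{\JD}{\mathsf{JD}}
\newcommand{\JDCS}{\mathsf{JD}_{\CS}}
\newcommand{\Cl}{\mathsf{Cl}}
\newcommand{\Base}{\mathsf{Base}}
\newcommand{\Th}{\mathsf{Th}}
\newcommand{\Rf}{\mathsf{Rf}}
\newcommand{\axK}{\mathbf{K}}
\newcommand{\axS}{\mathbf{S}}
\newcommand{\axDN}{\mathbf{DN}}
\newcommand{\axj}{\textbf{j}}
\newcommand{\axjplus}{\textbf{j+}}
\newcommand{\axjd}{\textbf{jd}}
\newcommand{\Drule}[1]{\mathrm{D}_{#1}}
\newcommand{\Gad}{\mathcal{G}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Serial Completeness without Ross's Paradox\\ in Justification Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

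\maketitle

\begin{abstract}
The justification logic $\JD$ is complete for its serial semantics, given by general subset models or by Fitting models, when the constant specification is axiomatically appropriate. Restricting the specification in order to avoid Ross's paradox has been taken to destroy this completeness. We show that it need not. Over Church's propositional axioms we construct a specification, generated by finitely many special cases of the axiom schemes, for which $\JD$ is complete and decidable, while consistent obligations never yield a propositional obligation that depends on a new atom. We also prove a lower bound for any condition that is to replace appropriateness: completeness is a $\Pi^0_2$-complete property of finitely generated specifications. It is equivalent to a strictly increasing sequence of consistency rules, of which the first two exclude impossible and conflicting obligations.
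\end{abstract}

\section{Introduction}

Ross's paradox~\cite{Ross} is the inference from an obligation that $P$ to an obligation that $P\lor Q$: if you ought to post the letter, then you ought to post it or burn it. Standard deontic logic validates this inference because it closes obligations under logical consequence.

Justification logic offers a way out. A formula $t:A$ says that $A$ is obligatory for the reason $t$, and a logical axiom can be applied to the content of an obligation only if the \emph{constant specification} supplies a reason for that axiom. Faroldi and Protopopescu~\cite{FP} proposed to block the paradox by restricting the specification.

This proposal interacts with the consistency axiom $\axjd$, that is, $\lnot(t:\bot)$. The usual semantics for the resulting logic $\JD$ are \emph{serial}: they demand a possible world in which the obligations are fulfilled. Their completeness theorems assume that the specification is \emph{axiomatically appropriate}, which means that every axiom has a reason. This is so for Fitting models~\cite{Pacuit}, modular models~\cite{KS} and subset models~\cite{LS}. The standard decidability theorem for $\JD$ makes the same assumption~\cite{KuznetsPhD,Studer}. But an appropriate specification brings Ross's paradox back.

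Faroldi, Ghari, Lehmann and Studer~\cite{FGLS} drew attention to this tension (see also~\cite{FGLSjournal}). They regard appropriateness as required for serial completeness and conclude that the restriction proposed in~\cite{FP} loses it. Their remedy is to change the semantics. In their D-arbitrary subset models, the world that fulfils the obligations may be an impossible one, and completeness holds for every specification. It also does for the earlier M-models~\cite{Kuznets00} and Fk-models~\cite{KuznetsPhD}.

We ask how far appropriateness can be weakened if the serial semantics is kept. Our main example is a specification for which $\JD$ is complete and decidable although it has no Ross's paradox. On consistent obligations written with atoms and $\lnot,\land,\lor,\to$, it yields the same obligations of that kind as the \emph{empty} specification. Our main lower bound is that completeness is $\Pi^0_2$-complete for specifications generated by finitely many schemes. Both results use Church's three standard propositional axioms~\cite{Church}, with reasons supplied for special cases of them. Passing to special cases is necessary: if only whole axiom schemes of this system are justified, completeness does imply appropriateness.

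Section~2 explains the ideas informally. Sections~3 and~4 fix the syntax and semantics and give an exact criterion for completeness. Section~5 shows how to make weakening conditional on other obligations. Section~6 contains the example, and Section~7 compares the consistency rules and proves the lower bound. Section~8 discusses related work in propositional logic and the limits of the construction.

\section{Detecting Conflicts vs Deriving Obligations: An Overview}

A constant specification has two effects. It lets us derive new obligations from given ones, and it lets us detect that the given ones cannot all be met. The second effect is measured by the rules
\[
\frac{\lnot(A_1\land\dots\land A_k)}{\lnot(t_1:A_1\land\dots\land t_k:A_k)}\quad(\Drule{k})
\]
for $k\geq 1$. These are explicit forms of rules known from non-normal modal logic~\cite{DLOP}. Rule $\Drule{1}$ excludes impossible obligations and $\Drule{2}$ excludes conflicting ones. The principles $\lnot(t:\bot)$ and $\lnot(s:A\land t:\lnot A)$ compared in~\cite{FGLS} are the cases in which the impossibility or the conflict is visible in the shape of the formulas.

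We will see that $\JD$ is complete for the serial semantics exactly when it is closed under all the rules $\Drule{k}$. So completeness concerns only the second effect, while Ross's paradox concerns only the first. The difficulty is that a conflict is detected by deriving an obligation that $\bot$. Such derivations use the weakening axiom $A\to(B\to A)$, and weakening an obligation from $A$ to $B\to A$ is a form of Ross's inference.

We separate the two effects in three steps.
\begin{enumerate}
\item Suitable special cases of the axioms act as a \emph{lock}. They permit the step from $A$ to $B\to A$ only when two further formulas, the keys, are obligatory.
\item Locks are used to search for a contradiction among the given obligations. The search records its progress in tautologies, called \emph{tokens}. A tautology need not be obligatory, so its being obligatory can carry information without demanding anything.
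\item If the search succeeds, its tokens unlock weakening, and all of classical logic follows.
\end{enumerate}
The given obligations might themselves contain tokens. For this reason each token names the formula that it helps to release. A counterfeit token can then release only formulas about atoms that were already present.

For the lower bound, we let a counter machine decide how many obligations the search may inspect.

\section{Syntax}

We use the language of~\cite{FGLS}. Terms and formulas are given by
\[
t::=c_i\mid x_i\mid t\cdot t\mid (t+t)\mid{!t},
\qquad
F::=P_i\mid\bot\mid F\to F\mid t:F.
\]
We put $\lnot A:=A\to\bot$, $\top:=\lnot\bot$, $A\lor B:=\lnot A\to B$ and $A\land B:=\lnot(A\to\lnot B)$. A formula is \emph{propositional} if no term occurs in it. The atoms $P_i$ and the formulas $t:F$ are \emph{prime}. The words \emph{tautology}, \emph{equivalent} and \emph{satisfiable} refer to Boolean valuations of the prime formulas. When we speak of subformulas, we do not look inside prime formulas.

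The axiom schemes of $\JD$ are:
\[
\begin{array}{ll}
\axK(A,B) & A\to(B\to A);\\
\axS(A,B,C) & (A\to(B\to C))\to((A\to B)\to(A\to C));\\
\axDN(A) & \lnot\lnot A\to A;\\
\axjplus & s:A\lor t:A\to(s+t):A;\\
\axj & s:(A\to B)\to(t:A\to s\cdot t:B);\\
\axjd & \lnot(t:\bot).
\end{array}
\]
A \emph{constant specification} $\CS$ is a set of pairs $(c,A)$ of a constant and an axiom. The logic $\JDCS$ has these axioms, modus ponens, and the rule (AN!), whose conclusions for $(c,A)\in\CS$ are
\[
c:A,\qquad {!c}:c:A,\qquad {!!c}:{!c}:c:A,\qquad\dots
\]
A set of formulas is \emph{consistent} if $\JDCS$ refutes no finite conjunction of its members. Erasing all terms turns theorems into tautologies. Hence $\JDCS$ does not prove $\bot$, and a set of propositional formulas is consistent if and only if it is satisfiable.

A \emph{scheme} is built like a formula but may contain metavariables for formulas and terms.

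\begin{definition}[Kinds of specification]
A constant specification is
\begin{itemize}
\item \emph{axiomatically appropriate} if it pairs every axiom with some constant;
\item \emph{schematic} if the axioms paired with each constant form a union of some of the six schemes above;
\item \emph{finitely generated} if it consists of all instances of finitely many pairs $(c,\Phi)$, where each scheme $\Phi$ is a special case of one of the six schemes.
\end{itemize}
\end{definition}

Let $\Base(\CS)$ consist of the axioms that $\CS$ pairs with some constant, together with the conclusions of (AN!). These are exactly the formulas $F$ such that some $t:F$ is a conclusion of (AN!). Let $\Cl_\CS(\Gamma)$ be the closure of $\Gamma\cup\Base(\CS)$ under modus ponens. Since $\Base(\CS)$ consists of theorems, $\bot\notin\Cl_\CS(\Gamma)$ whenever $\Gamma$ is consistent.

\begin{lemma}\label{l:closure}
Let $\Gamma=\{A_1,\dots,A_n\}$ and let $N$ be the formula $t_1:A_1\land\dots\land t_n:A_n$.
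\begin{enumerate}
\item $N$ is consistent if and only if $\bot\notin\Cl_\CS(\Gamma)$.
\item If $N$ is consistent, then $F\in\Cl_\CS(\Gamma)$ if and only if $\JDCS\vdash N\to s:F$ for some term $s$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $F\in\Cl_\CS(\Gamma)$, induction with (AN!) and $\axj$ gives a term $s$ such that $\JDCS\vdash N\to s:F$. For $F=\bot$, axiom $\axjd$ then refutes $N$.

Suppose $\bot\notin\Cl_\CS(\Gamma)$. Take a valuation under which $t:F$ is true exactly when $F\in\Cl_\CS(\Gamma)$. It verifies $N$, all axioms and all conclusions of (AN!), and hence all theorems. This gives the remaining implications.
\end{proof}

By the lemma, $\JDCS$ is closed under $\Drule{k}$ if and only if $\bot\in\Cl_\CS(\Gamma)$ for every inconsistent $\Gamma$ with at most $k$ members.

\begin{definition}[Refutation completeness]
$\CS$ is \emph{refutation complete} if $\bot\in\Cl_\CS(\Gamma)$ for every inconsistent finite set $\Gamma$, that is, if $\JDCS$ is closed under $\Drule{k}$ for all $k\geq1$.
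\end{definition}

\section{Semantics}

\begin{definition}[General subset model~\cite{FGLS,LS}]
A \emph{general $\CS$-subset model} $(W,W_0,V,E)$ has a set $W$ of worlds and a nonempty set $W_0\subseteq W$ of normal worlds. The function $V$ gives each formula a truth value at each world, and $E$ assigns a set of worlds to each world and term. Write $[F]$ for the set of worlds where $F$ is true. For every $\omega\in W_0$ we require:
\begin{enumerate}
\item $\bot$ and $\to$ are classical at $\omega$, and $\omega\in[t:F]$ iff $E(\omega,t)\subseteq[F]$;
\item $E(\omega,s+t)\subseteq E(\omega,s)\cap E(\omega,t)$;
\item if $E(\omega,s)\subseteq[H\to F]$ and $E(\omega,t)\subseteq[H]$, then $E(\omega,s\cdot t)\subseteq[F]$;
\item $E(\omega,t)\subseteq[F]$ whenever $t:F$ is a conclusion of (AN!);
\item $E(\omega,t)\cap W_0\neq\emptyset$.
\end{enumerate}
A formula is \emph{valid} if it is true at every normal world of every such model. We call $\JDCS$ \emph{complete} if it proves every valid formula.
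\end{definition}

We use two facts that hold for every $\CS$. First, all theorems of $\JDCS$ are valid \cite[Theorem~6]{FGLS}. Second, the following canonical structure satisfies conditions 1--4 \cite[Lemma~12]{FGLS}. Its worlds are all sets of formulas, its normal worlds are the maximal consistent sets, truth is membership, and $E(\Sigma,t)$ consists of the supersets of $\{F\mid t:F\in\Sigma\}$.

The next theorem isolates what the usual completeness proof needs.

\begin{theorem}[Criterion]\label{t:criterion}
For every constant specification $\CS$, the logic $\JDCS$ is complete if and only if $\CS$ is refutation complete.
\end{theorem}
\begin{proof}
Let $\JDCS$ be complete and let $\Gamma=\{A_1,\dots,A_n\}$ be inconsistent. By soundness, no normal world verifies $\Gamma$. By condition~5, the formula $\lnot(x:A_1\land\dots\land x:A_n)$ is valid, and so it is provable. Lemma~\ref{l:closure} gives $\bot\in\Cl_\CS(\Gamma)$.

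Conversely, let $\CS$ be refutation complete and let $\Sigma$ be maximal consistent. Put $\Sigma^\sharp:=\{F\mid t:F\in\Sigma\text{ for some }t\}$. If a finite $\Gamma\subseteq\Sigma^\sharp$ were inconsistent, then $\bot\in\Cl_\CS(\Gamma)$, and $\Sigma$ would be inconsistent by Lemma~\ref{l:closure}. Thus $\Sigma^\sharp$ extends to a maximal consistent set, which lies in every $E(\Sigma,t)$. So the canonical structure satisfies condition~5, and every unprovable formula fails at one of its normal worlds.
\end{proof}

The same criterion holds for serial Fitting models, as defined for instance in~\cite{Studer}. In the first half of the proof, use a successor world in place of condition~5. In the second half, the consistency of $\Sigma^\sharp$ says that the canonical Fitting model is serial. So all our results on completeness apply to both semantics.

For schematic specifications, the traditional hypothesis cannot be improved.

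\begin{lemma}\label{l:schematic}
Let $\CS$ be schematic. Then $\JDCS$ is complete if and only if $\CS$ is axiomatically appropriate.
\end{lemma}
\begin{proof}
If $\CS$ is appropriate, then $\Cl_\CS(\Gamma)$ contains all theorems, so $\CS$ is refutation complete. Otherwise one of the six schemes is missing. In each case we give a valuation whose designated formulas are closed under modus ponens, include $\Base(\CS)$ and an inconsistent set $\Gamma$, and exclude $\bot$. In three cases a Boolean valuation suffices:
\[
\begin{array}{lll}
\text{missing} & t:F\text{ is true} & \Gamma\\\hline
\axjd & \text{always} & \{x:\bot\}\\
\axj & \text{iff }F\neq\bot & \{x:P,\ x:\lnot P\}\\
\axjplus & \text{iff $t$ has no $+$ and }\JDCS\vdash F & \{x:\top,\ \lnot((x+x):\top)\}
\end{array}
\]
For the other cases we use familiar matrices that validate the two remaining propositional schemes.
\begin{itemize}
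\item If $\axS$ is missing, take \L ukasiewicz's three-valued matrix with $\bot=0$ and $P=\frac12$, and $\Gamma=\{P\to\lnot P,\ \lnot P\to P\}$.
\item If $\axDN$ is missing, take G\"odel's three-valued implication with designated value $1$, but let $\bot=\frac12$. Put $P=0$ and $\Gamma=\{\lnot(\bot\to P)\}$.
\item If $\axK$ is missing, take the Sugihara matrix on $\{-2,-1,1,2\}$ with the positive values designated~\cite{AB}. Here $a\to b$ is $\max(-a,b)$ if $a\leq b$, and $\min(-a,b)$ otherwise. Put $\bot=-1$, $P=1$, $Q=2$ and $\Gamma=\{\lnot(P\to(Q\to P))\}$.
\end{itemize}
In each matrix the values of $\bot$ and $\top$ form a two-element Boolean algebra. Give $t:F$ the value of $\top$ if $\JDCS\vdash F$, and that of $\bot$ otherwise. Then $\axj$, $\axjplus$, $\axjd$ and the conclusions of (AN!) are designated.
\end{proof}

Completeness also suffices for the usual decision procedure by unification; compare~\cite{Kuznets00,KuznetsPhD}.

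\begin{lemma}\label{l:decidable}
If $\CS$ is finitely generated and $\JDCS$ is complete, then $\JDCS$ is decidable.
\end{lemma}
\begin{proof}
For a finite set $\Pi$ of formulas $t:A$, let $\Pi^*$ be the least set that contains $\Pi$ and the conclusions of (AN!) and is closed under two rules: from $s:(A\to B)$ and $t:A$ pass to $s\cdot t:B$, and from $s:A$ pass to $(s+t):A$ and $(t+s):A$. For each term $s$, the set $\{B\mid s:B\in\Pi^*\}$ consists of the instances of finitely many schemes. They are computed by recursion on $s$, using most general unifiers for application. So $\Pi^*$ is decidable, uniformly in $\Pi$.

We claim that $F$ is consistent if and only if some assignment to its prime subformulas verifies $F$ and has the following properties, where $\Pi$ is the set of subformulas $t:A$ that it makes true:
\begin{enumerate}
\item no prime subformula that it makes false lies in $\Pi^*$;
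\item $\Gamma:=\{A\mid t:A\in\Pi\text{ for some }t\}$ is consistent.
\end{enumerate}
If $F$ is consistent, read the assignment off a maximal consistent set $\Sigma$ containing $F$. Then $\Pi^*\subseteq\Sigma$, and $\Gamma\subseteq\Sigma^\sharp$ is consistent by the proof of Theorem~\ref{t:criterion}. Conversely, extend such an assignment by making $t:A$ true exactly when it lies in $\Pi^*$. Every such $A$ is in $\Cl_\CS(\Gamma)$ and so differs from $\bot$. Hence all theorems are true, and $F$ is consistent.

The claim gives a recursive procedure. It terminates because $\Gamma$ is either empty or has a smaller nesting depth of justifications than $F$.
\end{proof}

\section{Locked weakening}

Write $\lnot^n$ for $n$ negations, and put $\bar n:=\lnot^n\bot$. A \emph{tag} is a formula of the form $\bot\to\lnot^4Z$. Every tag is an axiom, namely $\axK(\bot,\lnot^3Z)$. A formula is \emph{tag-free} if none of its subformulas is a tag. In particular, all formulas built from atoms by $\lnot,\land,\lor,\to$ are tag-free. For $n\geq0$ we define the tag
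\[
\langle X_1,\dots,X_n\rangle:=\bot\to\lnot^4\bigl(X_1\to(\dots\to(X_n\to\bot))\bigr).
\]
It determines the sequence $X_1,\dots,X_n$.

We use two kinds of \emph{gadget}, locks and reserves. A gadget has parameters, its own tags, and finitely many \emph{lines}. The lines are divided into axioms, stages and halfway formulas. Each line has a \emph{support}, the set of premises from which the gadget derives it. Axioms have empty support.

\begin{definition}[Lock]
The \emph{lock} with parameters $T_1,T_2,A,B$ has the \emph{premises} $T_1,T_2,A$ and the \emph{conclusion} $B\to A$. We call $T_1,T_2$ its \emph{keys}. Its tags are
\[
U:=\langle\bar0,T_1,T_2,A,B\rangle\quad\text{and}\quad U_j:=\langle\bar j,T_1,T_2,A,B\rangle\quad(j=1,2).
\]
Put $E_j:=U_j\to T_j$ and consider this derivation by modus ponens:
\[
\begin{array}{llll}
 & \text{formula} & \text{obtained from} & \text{support}\\\hline
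1_j & E_j & \axK(T_j,U_j),\ T_j & T_j\\
2_j & U\to E_j & \axK(E_j,U),\ 1_j & T_j\\
3 & E_2\to A & \axK(A,E_2),\ A & A\\
4 & E_1\to(E_2\to A) & \axK(E_2\to A,E_1),\ 3 & A\\
5 & U\to(E_1\to(E_2\to A)) & \axK(E_1\to(E_2\to A),U),\ 4 & A\\
6 & U\to(E_2\to A) & \axS(U,E_1,E_2\to A),\ 5,\ 2_1 & T_1,A\\
7 & U\to A & \axS(U,E_2,A),\ 6,\ 2_2 & T_1,T_2,A\\
8 & B\to(U\to A) & \axK(U\to A,B),\ 7 & T_1,T_2,A\\
9 & B\to U & \axK(U,B),\ U & \text{none}\\\hline
 & B\to A & \axS(B,U,A),\ 8,\ 9 & T_1,T_2,A
\end{array}
\]
The \emph{axioms} of the lock are $U$ and the displayed instances of $\axK$ and $\axS$. Its \emph{stages} are the numbered formulas. Its \emph{halfway formulas} result from applying the three instances of $\axS$ to stages 5, 6 and 8, respectively, and have the supports of these stages.
\end{definition}

Thus a set that is closed under modus ponens and contains the axioms and the premises of a lock also contains its conclusion.

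\begin{definition}[Reserve]
The \emph{reserve} with parameters $A,B,C$ has the premise $A$ and the tag $U:=\langle\bar3,A,B,C\rangle$. Put $A':=U\to A$. Its axioms are
\[
U,\qquad\axK(A,U),\qquad\axK(A',U),\qquad\axS(A',U,A')
\]
and the \emph{blocked} axioms
\begin{gather*}
\axS(A',U,A),\qquad\axS(A',A,B),\qquad\axS(A',A,B\to C),\\
\axS(A',B,C),\qquad\axS(A,A',C),\qquad\axDN(A').
\end{gather*}
Its stages are $A'$ and $U\to A'$, both with support $\{A\}$. Its only halfway formula is $(A'\to U)\to(A'\to A')$, which has empty support and is also called blocked.
\end{definition}

The reserves restore classical logic as soon as weakening is available as a rule.

\begin{lemma}\label{l:reserve}
Let $\Delta$ be closed under modus ponens and contain the axioms of all reserves. Suppose that every superset of $\Delta$ that is closed under modus ponens is also closed under weakening, that is, under passing from $A$ to $B\to A$. Then $\Delta$ contains all tautologies.
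\end{lemma}
\begin{proof}
Let $\Delta'$ be such a superset, and consider the reserve for $A,B,C$. Weakening gives $A'\to U\in\Delta'$. From $\axS(A',U,A')$ and $\axK(A',U)$ we get $A'\to A'$. This is the formula $A'\to(U\to A)$, so $\axS(A',U,A)$ gives $A'\to A\in\Delta'$.

We show that
\begin{equation}\label{eq:ruleS}
\text{if }A\to(B\to C)\in\Delta'\text{ and }A\to B\in\Delta',\text{ then }A\to C\in\Delta'.
\end{equation}
Weaken both hypotheses by $A'$. Using $A'\to A$, the axioms $\axS(A',A,B\to C)$ and $\axS(A',A,B)$ give $A'\to(B\to C)$ and $A'\to B$. Then $\axS(A',B,C)$ gives $A'\to C$, which we weaken to $A\to(A'\to C)$. Since $A\to A'$ is the axiom $\axK(A,U)$, we obtain $A\to C$ from $\axS(A,A',C)$.

Now \eqref{eq:ruleS} holds for all formulas. Applied to $A\to(U\to A)$ and $A\to U$, it gives $A\to A\in\Delta'$ for every $A$. Weakening, \eqref{eq:ruleS} and $A\to A$ are what the usual proof of the deduction theorem needs. So whenever $F$ follows from $\Delta'\cup\{H\}$ by modus ponens, $H\to F\in\Delta'$. As this holds for every $\Delta'$, we may discharge several hypotheses in turn. Hence $\Delta$ contains all instances of $\axK$ and $\axS$. With these, $A\to A'$ yields $\lnot\lnot A\to\lnot\lnot A'$. Composing with $\axDN(A')$ and $A'\to A$ gives $\axDN(A)$. So $\Delta$ contains all of Church's axioms.
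\end{proof}

We must also show that gadgets cannot be used in unintended ways, although their parameters are arbitrary formulas. Say that a formula is \emph{marked} by a gadget $g$ if it contains a tag and all its longest tags are tags of $g$. Distinct gadgets have no tag in common, so a formula is marked by at most one gadget.

The \emph{template} of a line is its expression in the tag letters $U,U_1,U_2$, the parameter letters and $\bot$, with the abbreviations $E_j$, $A'$ and $\lnot$ unfolded. Every such template contains a tag letter. The \emph{skeleton} of a template results from replacing each maximal part without a tag letter by $*$. For example, stage~8 has the skeleton $*\to(U\to*)$.

\begin{lemma}\label{l:marked}
Let $X$ be a line of a gadget $g$, or the antecedent of one, and let the template of $X$ contain a tag letter. Then $X$ is marked by $g$. If $X$ is the same formula as a line $L$ of a gadget $g'$, then $g'=g$, and $X$ and $L$ have the same skeleton.
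\end{lemma}
\begin{proof}
A part of a template without a tag letter is $\bot$, a parameter, or one of $B\to A$, $A\to B$, $A\to C$, $B\to C$ and $A\to(B\to C)$. It therefore denotes a formula shorter than every tag of $g$.

Next, no part $Y\to Z$ that contains a tag letter denotes a tag. Otherwise $Y$ would denote $\bot$, so $Z$ would contain a tag letter and denote a fourfold negation. A tag is not a negation, and a part containing a tag letter does not denote $\bot$. Hence $Z$ would have a skeleton of the form $(((Z_0\to*)\to*)\to*)\to*$. No template has such a part. The longest chain of this kind is in $\lnot\lnot A'$ and has three stars.

It follows that all longest tags of $X$ are tags of $g$, and that the outermost occurrences of the tags of $g$ in $X$ are exactly the occurrences of tag letters in its template. So the formula $X$ determines first $g$ and then the skeleton.
\end{proof}

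\begin{lemma}\label{l:skeleton}
In each gadget, no stage has the same skeleton as another line, and no antecedent of a blocked line has the same skeleton as a line.
\end{lemma}
\begin{proof}
For a lock, write $e_j$ for $U_j\to*$. The stages have the distinct skeletons
\begin{gather*}
e_j,\qquad U\to e_j,\qquad e_2\to*,\qquad e_1\to(e_2\to*),\qquad U\to(e_1\to(e_2\to*)),\\
U\to(e_2\to*),\qquad U\to*,\qquad *\to(U\to*),\qquad *\to U.
\end{gather*}
In each of them the antecedent is $*$, a tag letter or some $e_j$. The only other lines with such an antecedent are $\axK(T_j,U_j)$, $\axK(A,E_2)$, $\axK(U,B)$ and $\axK(E_j,U)$. Their skeletons
\[
*\to e_j,\qquad *\to(e_2\to*),\qquad U\to(*\to U),\qquad e_j\to(U\to e_j)
\]
are not in the list.

For a reserve, write $a$ for $U\to*$. The two stages have the skeletons $a$ and $U\to a$, and no other line has the antecedent $U$. The antecedents of the blocked lines have the skeletons
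\[
a\to U,\qquad a\to a,\qquad a\to*,\qquad *\to(a\to*),\qquad (a\to*)\to*.
\]
The lines whose antecedent has the skeleton $a$, $*$ or $a\to*$ have the skeletons
\[
a\to(U\to a),\qquad *\to a,\qquad (a\to*)\to((a\to*)\to(a\to*)).
\]
Again the two lists are disjoint.
\end{proof}

\section{No new obligations}

Let $M$ be a deterministic counter machine~\cite{Minsky} with $d$ counters, whose states are natural numbers. An instruction either increments a counter, or tests a counter for zero and decrements it if it is positive, and it determines the next state. Some states are \emph{signalling}. The machine starts in state $0$ with empty counters and sends a signal whenever it makes a step from a signalling state. Let $r(M)\in\mathbb N\cup\{\infty\}$ be the total number of signals.

The configuration with state $q$ and counter values $n_1,\dots,n_d$ is coded by the sequence $\bar q,\bar n_1,\dots,\bar n_d$. Let $\sigma_0$ code the initial configuration. In general, $\sigma$ ranges over arbitrary sequences of $d+1$ formulas. Each instruction is expressed by one or two schemes of the forms
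\[
\begin{array}{rcl}
(\bar p,\dots,N_i,\dots)&\mapsto&(\bar q,\dots,\lnot N_i,\dots),\\
(\bar p,\dots,\bot,\dots)&\mapsto&(\bar q,\dots,\bot,\dots),\\
(\bar p,\dots,\lnot N_i,\dots)&\mapsto&(\bar q,\dots,N_i,\dots),
\end{array}
\]
with metavariables $N_1,\dots,N_d$ for the counters. Their instances $\sigma\mapsto\sigma'$ are the \emph{transitions}. A transition is signalling if $p$ is. If $\sigma$ codes a configuration, then $\sigma\mapsto\sigma'$ holds exactly when $\sigma'$ codes its successor.

Let $O:=\langle\,\rangle$. The \emph{tokens} are the tautologies
\[
\Th(G,X):=\langle\bar4,G,X\rangle\to O,\qquad
\Rf(G,\sigma,X):=\langle\bar5,G,\sigma,X\rangle\to O.
\]
The first is meant to record that $X$ is a tautology, and the second that the obligations inspected so far refute $X$. In both, $G$ is the formula to be released. A token determines its kind and its arguments. Its longest tag is its antecedent, so no token is marked by a gadget. Neither is $O$.

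Consider the following rules.
\[
\begin{array}{llcl}
\text{R1} & &\Rightarrow&\Th(G,X)\\
\text{R2} & \Th(G,X\to Y),\ \Th(G,X)&\Rightarrow&\Th(G,Y)\\
\text{R3} & &\Rightarrow&\Rf(G,\sigma_0,\bot)\\
\text{R4} & \Rf(G,\sigma,X)&\Rightarrow&\Rf(G,\sigma',X)\\
\text{R5} & \Rf(G,\sigma,X),\ H&\Rightarrow&\Rf(G,\sigma',H\to X)\\
\text{R6} & \Rf(G,\sigma,X),\ H&\Rightarrow&\Rf(G,\sigma,H\to X)\\
\text{R7} & \Rf(B\to A,\sigma,X),\ \Th(B\to A,X),\ A&\Rightarrow&B\to A
\end{array}
\]
In R1, $X$ is an instance of $\axK$, $\axS$ or $\axDN$. In R4, $\sigma\mapsto\sigma'$ is a transition, and in R5 it is a signalling transition. In R6, $H$ has the form $t:F$ or is an instance of $\axj$, $\axjplus$ or $\axjd$.

Each instance of a rule has a lock with the same conclusion. For R7, the keys are the two tokens. For R1--R6, the parameter $A$ is $O$, the parameter $B$ is the antecedent of the concluding token, and the keys are the premises of the rule, with $O$ in place of any missing premise. In all these locks,
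\begin{equation}\label{eq:taut}
A\text{ is a tautology, or both keys are tautologies.}
\end{equation}

\begin{definition}[The specification $\CS_M$]
The \emph{gadgets of $M$} are all reserves and the locks of all instances of R1--R7. The specification $\CS_M$ pairs one fixed constant with $O$, with all axioms of the gadgets of $M$, and with all instances of $\axj$, $\axjplus$ and $\axjd$.
\end{definition}

The rules amount to finitely many schemes, and the axioms of a gadget are given by schemes in its parameters. So $\CS_M$ is finitely generated, and its generators are computable from $M$. We write $\Cl_M$ for $\Cl_{\CS_M}$. In the next four lemmas, consistency and theoremhood refer to $\JD_{\CS_M}$.

First we show that conflicts are detected.

\begin{lemma}\label{l:detect}
If $\Gamma$ is finite and inconsistent and $|\Gamma|\leq r(M)$, then $\bot\in\Cl_M(\Gamma)$.
\end{lemma}
\begin{proof}
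Let $\Gamma=\{A_1,\dots,A_n\}$. There are formulas $H_1,\dots,H_m$, each an instance of $\axj$, $\axjplus$ or $\axjd$ or a conclusion of (AN!), such that
\[
X:=H_m\to(\dots\to(H_1\to(A_n\to(\dots\to(A_1\to\bot)))))
\]
is a tautology. All $H_i$ and $A_i$ lie in $\Cl_M(\Gamma)$, and the locks make this set closed under R1--R7.

Let $G$ be any formula. Following a proof of $X$ from Church's axioms, R1 and R2 give $\Th(G,X)\in\Cl_M(\Gamma)$. Next, start with R3 and follow the run of $M$ up to its $n$th signal. Use R5 with $H=A_i$ at the $i$th signal and R4 at the other steps. Then apply R6 to $H_1,\dots,H_m$. This gives $\Rf(G,\sigma,X)\in\Cl_M(\Gamma)$ for some $\sigma$.

Since $G$ was arbitrary, the locks for R7 show that every superset of $\Cl_M(\Gamma)$ that is closed under modus ponens is closed under weakening. By Lemma~\ref{l:reserve} we have $X\in\Cl_M(\Gamma)$, and so $\bot\in\Cl_M(\Gamma)$.
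\end{proof}

The following lemma is our tool for showing that a formula is not derived.

\begin{lemma}[Confinement]\label{l:confine}
Let $\Gad$ be a set of gadgets of $M$. Let $\Omega$ be a set of formulas that contains neither $\bot$ nor any formula marked by a gadget in $\Gad$. Let $\Omega^*$ consist of $\Omega$ and of those formulas marked by a gadget in $\Gad$ that are tautologies or are equivalent to a member of $\Omega$. Assume:
\begin{enumerate}
\item[(a)] $\Omega$ contains the members of $\Gamma$, the formula $O$, the instances of $\axj$, $\axjplus$ and $\axjd$, the conclusions of (AN!), and the axioms of the gadgets of $M$ outside $\Gad$;
\item[(b)] if $X\to Y\in\Omega$ and $X\in\Omega^*$, then $Y\in\Omega$;
\item[(c)] if the premises of a lock in $\Gad$ lie in $\Omega^*$, then its conclusion lies in $\Omega$.
\end{enumerate}
Then $\Cl_M(\Gamma)\subseteq\Omega^*$.
\end{lemma}
\begin{proof}
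Let $\Delta$ be the least superset of $\Omega$ that contains every line of a gadget in $\Gad$ whose support is included in $\Delta$.

We first show $\Delta\subseteq\Omega^*$ by induction. Lines are marked, by Lemma~\ref{l:marked}. Since tags are tautologies, inspection using \eqref{eq:taut} shows that each line is a tautology or is equivalent to a member of its support, with two exceptions in each lock. The exceptions are stage~8 and the halfway formula obtained from it. Both have all three premises in their support and are equivalent to the conclusion, so (c) covers them.

By (a), $\Delta$ includes $\Gamma\cup\Base(\CS_M)$. It remains to show that $X\to Y\in\Delta$ and $X\in\Delta$ imply $Y\in\Delta$. If $X\to Y\in\Omega$, this follows from (b). Otherwise $X\to Y$ is a line $L$ of some $g\in\Gad$ whose support is included in $\Delta$. There are four cases.
\begin{enumerate}
\item $L$ is the axiom $U$. Then $X=\bot$, which is not in $\Delta$.
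\item $L$ is a stage. By inspection, $Y$ is a premise in the support of $L$, or a line whose support is included in that of $L$. So $Y\in\Delta$.
\item $L$ is blocked. By Lemma~\ref{l:marked}, $X$ is marked by $g$, so $X\notin\Omega$. Hence $X$ entered $\Delta$ as a line. By the same lemma, this is a line of $g$ with the skeleton of $X$, which contradicts Lemma~\ref{l:skeleton}.
\item $L$ is any other axiom or halfway formula. Then $X$ is a premise, an axiom or a stage of $g$, and $Y$ is a line or the conclusion of $g$. The support of $Y$ is the union of the supports of $L$ and $X$, where a premise is its own support. If $X$ is a stage, then as in case~3 it entered $\Delta$ as a line of $g$ with the same skeleton. By Lemma~\ref{l:skeleton} that line is this very stage. So in all cases the support of $X$ is included in $\Delta$, and hence so is that of $Y$. Thus $Y\in\Delta$, by the definition of $\Delta$ if $Y$ is a line, and by (c) if it is the conclusion.\qedhere
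\end{enumerate}
\end{proof}

Our first application allows arbitrary formulas in $\Gamma$, including counterfeit tokens and lines.

\begin{lemma}\label{l:topic}
Let $\Gamma$ be consistent. Then every propositional formula in $\Cl_M(\Gamma)$ is equivalent to a propositional formula all of whose atoms occur in $\Gamma$.
\end{lemma}
\begin{proof}
Fix a valuation that verifies $\Gamma$ and all theorems. Call a formula \emph{local} if each atom that is a subformula of it occurs in $\Gamma$. By our convention on subformulas, every $t:F$ is local. Let $\Gad$ consist of the gadgets of $M$ that have a nonlocal parameter. Let $\Omega$ consist of
\begin{itemize}
\item the true local formulas;
\item the tokens $\Th(G,X)$ such that $G$ is local or $X$ is true;
\item the tokens $\Rf(G,\sigma,X)$ such that $G$ is local or $X$ is false.
\end{itemize}
The tags of gadgets in $\Gad$ are nonlocal, so no member of $\Omega$ is marked by such a gadget. All members of $\Omega^*$ are true. A token in $\Omega^*$ is unmarked and so lies in $\Omega$. It then satisfies the condition of the second or third item, since $G$ is local whenever the token is.

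We check the assumptions of Lemma~\ref{l:confine}. The formulas listed in (a) are true and local. For (b), if $X\to Y$ is true and local and $X$ is true, then $Y$ is true and local; and the consequent of a token is $O$. For (c), rules R1--R6 preserve the conditions on tokens. This is trivial if $G$ is local. Otherwise it holds because axioms are true, modus ponens preserves truth, $\bot$ is false, and $H\to X$ is false when $H$ is true and $X$ is false. In R7, $X$ cannot be both true and false, so $B\to A$ is local. It is true because $A$ is.

Hence every propositional $F\in\Cl_M(\Gamma)$ is equivalent to a local formula, since tautologies are equivalent to $\top$. Replacing the prime subformulas $t:H$ of that formula by $\bot$ preserves the equivalence, because they do not occur in $F$.
\end{proof}

For tag-free formulas we get more, and under a weaker hypothesis. Note that $\Cl_\emptyset(\Gamma)$ is just the closure of $\Gamma$ under modus ponens.

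\begin{lemma}\label{l:plain}
Let $\Gamma$ be a set of tag-free propositional formulas such that $\bot\notin\Cl_\emptyset(\Gamma)$. Suppose that every finite subset of $\Cl_\emptyset(\Gamma)$ with at most $r(M)$ members is satisfiable. Then every tag-free propositional formula in $\Cl_M(\Gamma)$ lies in $\Cl_\emptyset(\Gamma)$. In particular, $\bot\notin\Cl_M(\Gamma)$.
\end{lemma}
\begin{proof}
Let $\Theta$ be the set of theorems that are instances of $\axj$, $\axjplus$ or $\axjd$ or have one of the forms $t:F$ and $t:F\to s:F'$. Its members are tag-free and not propositional. Let $\Gad$ be the set of all gadgets of $M$, and let $\Omega$ consist of
\begin{itemize}
\item the members of $\Cl_\emptyset(\Gamma)\cup\Theta\cup\{O\}$;
\item the tokens $\Th(G,X)$ such that $X$ is a tautology;
\item the tokens $\Rf(G,\sigma,X)$ such that, for some $n$, an initial part of the run of $M$ sends $n$ signals and ends in the configuration coded by $\sigma$, and $\bigwedge\Gamma_0\to\lnot X$ is a theorem for some $\Gamma_0\subseteq\Cl_\emptyset(\Gamma)$ with $|\Gamma_0|\leq n$.
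\end{itemize}
No member of $\Omega$ is marked, and $\bot\notin\Omega$. The tokens in $\Omega^*$ are exactly those just listed. A tag-free member of $\Omega^*$ lies in $\Cl_\emptyset(\Gamma)$ if it is propositional, and in $\Theta$ otherwise. Every member of $\Omega^*$ is a theorem or is equivalent to a member of $\Cl_\emptyset(\Gamma)$.

Assumption (a) of Lemma~\ref{l:confine} is clear. For (b), let $X\to Y\in\Omega$ and $X\in\Omega^*$. If $X\to Y\in\Cl_\emptyset(\Gamma)$, then $X$ is tag-free and propositional, so $X$ and $Y$ lie in $\Cl_\emptyset(\Gamma)$. If $X\to Y\in\Theta$, then $X$ is tag-free and not propositional, so $X\in\Theta$. Thus $Y$ is a theorem. In particular $Y\neq\bot$, and so $Y$ has one of the forms admitted in $\Theta$. The antecedent of $O$ is $\bot\notin\Omega^*$, and the consequent of a token is $O$.

For (c), rules R1--R4 are immediate. In R5, the number of signals increases by one. The formula $H$ is a theorem or is equivalent to a member of $\Cl_\emptyset(\Gamma)$, which we may add to $\Gamma_0$, and $H$ and $\lnot X$ together imply $\lnot(H\to X)$. In R6, $H$ is tag-free and not propositional, so it is a theorem and $\Gamma_0$ need not change. Finally, the keys of R7 are never both in $\Omega^*$. Otherwise $X$ would be a tautology, so $\Gamma_0$ would be inconsistent. But $\Gamma_0$ is propositional, and it is satisfiable because $|\Gamma_0|\leq r(M)$.

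Thus $\Cl_M(\Gamma)\subseteq\Omega^*$, which proves the claim.
\end{proof}

We can now state the example.

\begin{theorem}[Completeness without Ross's paradox]\label{t:main}
There is a finitely generated constant specification $\CS$, using a single constant, such that $\JDCS$ is complete and decidable and has the following properties. Let $N=t_1:A_1\land\dots\land t_n:A_n$ be consistent and let $B$ be propositional.
\begin{enumerate}
\item If $\JDCS\vdash N\to s:B$, then $B$ is equivalent to a propositional formula all of whose atoms occur in $A_1,\dots,A_n$.
\item If $A_1,\dots,A_n,B$ are tag-free and propositional, then
\[
\JDCS\vdash N\to s:B\text{ for some }s
\quad\text{iff}\quad
\JD_\emptyset\vdash N\to s:B\text{ for some }s.
\]
\end{enumerate}
In particular, $\JDCS\nvdash t:P\to s:(P\lor Q)$ for distinct atoms $P,Q$ and all terms $s,t$.
\end{theorem}
\begin{proof}
Let $M$ have a single state, which is signalling and increments a counter forever. Put $\CS:=\CS_M$. Since $r(M)=\infty$, Lemma~\ref{l:detect} shows that $\CS$ is refutation complete. So $\JDCS$ is complete by Theorem~\ref{t:criterion} and decidable by Lemma~\ref{l:decidable}.

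Let $\Gamma=\{A_1,\dots,A_n\}$. By Lemma~\ref{l:closure}, $\bot\notin\Cl_M(\Gamma)$, so $\Gamma$ is consistent by refutation completeness. Part~1 now follows from Lemmas~\ref{l:closure} and~\ref{l:topic}. In part~2, the set $\Cl_\emptyset(\Gamma)$ is satisfiable. By Lemma~\ref{l:plain}, $B\in\Cl_M(\Gamma)$ if and only if $B\in\Cl_\emptyset(\Gamma)$, and we apply Lemma~\ref{l:closure} to both specifications. The last claim follows from part~1, as $t:P$ is consistent.
\end{proof}

\section{Formal comparison}

The machine determines exactly which consistency rules hold.

\begin{theorem}\label{t:level}
For every machine $M$ and every $k\geq1$, the logic $\JD_{\CS_M}$ is closed under $\Drule{k}$ if and only if $k\leq r(M)$.
\end{theorem}
\begin{proof}
If $k\leq r(M)$, apply Lemma~\ref{l:detect}. Suppose $r:=r(M)<k$, and let
\[
\Gamma:=\bigl\{P_1,\ \dots,\ P_r,\ \lnot\lnot\bigl(P_1\to(\dots\to(P_r\to\bot))\bigr)\bigr\}.
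\]
For $r=0$ this is $\{\lnot\lnot\bot\}$. The set $\Gamma$ is inconsistent and has $r+1\leq k$ members. It is tag-free, is closed under modus ponens and does not contain $\bot$, and all its proper subsets are satisfiable. By Lemma~\ref{l:plain}, $\bot\notin\Cl_M(\Gamma)$. So $\Drule{k}$ fails.
\end{proof}

For each $k$ there is a machine that sends $k$ signals and halts. Hence the sequence of rules is strict.

\begin{corollary}\label{c:strict}
For every $k\geq1$ there is a finitely generated $\CS$ such that $\JDCS$ is closed under $\Drule{k}$ but not under $\Drule{k+1}$.
\end{corollary}

The case $k=1$ should be compared with \cite[Lemma~18]{FGLS}, by which $\JDCS$ always proves $\lnot(s:A\land t:\lnot A)$. That argument depends on the shape of $\lnot A$. Once arbitrary incompatible contents are admitted, $\JDCS$ can exclude every impossible obligation and still tolerate two conflicting ones, as Chellas's minimal deontic logic does~\cite{Chellas}.

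\begin{theorem}[Lower bound]\label{t:pi2}
The following problem is $\Pi^0_2$-complete: given the generators of a finitely generated constant specification $\CS$, is $\JDCS$ complete? It is $\Pi^0_2$-hard already for the specifications $\CS_M$, which use one constant and for which no formula $t:P\to s:(P\lor Q)$ with distinct atoms $P,Q$ is provable.
\end{theorem}
\begin{proof}
By Theorem~\ref{t:criterion}, completeness says that for every finite $\Gamma$ and every proof of $\lnot\bigwedge\Gamma$ there is a derivation of $\bot$ from $\Gamma\cup\Base(\CS)$ by modus ponens. This is a $\Pi^0_2$ statement.

The set of indices of infinite recursively enumerable sets is $\Pi^0_2$-complete~\cite{Soare}. From an index we can compute a counter machine $M$ that enumerates the corresponding set without repetition and sends one signal for each element. By Theorems~\ref{t:criterion} and~\ref{t:level}, $\JD_{\CS_M}$ is complete if and only if $r(M)=\infty$, that is, if and only if the set is infinite. The last claim follows from Lemmas~\ref{l:closure} and~\ref{l:topic} with $\Gamma=\{P\}$.
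\end{proof}

\begin{corollary}
Every $\Sigma^0_2$ condition on generators that is sufficient for completeness fails for some $\CS_M$ whose logic is complete. This applies in particular to every decidable or recursively enumerable condition.
\end{corollary}
\begin{proof}
Otherwise the set of machines with $r(M)=\infty$ would be $\Sigma^0_2$.
\end{proof}

\section{Remarks}

That a weak calculus can have the same inconsistent sets as classical logic is an old observation. It follows from Glivenko's theorem~\cite{Glivenko} and has been studied for substructural logics~\cite{GO,LP}. Together with Theorem~\ref{t:criterion}, it gives an easy complete specification that is not appropriate: add $\bot\to A$ to the axiom schemes and justify every scheme except $\axDN$. But that specification closes obligations under intuitionistic consequence, so Ross's paradox remains.

Part~1 of Theorem~\ref{t:main} is modelled on Bochvar's logic, in which consistent premises entail only those classical consequences whose atoms they contain; see~\cite{BPP}. There the effect is obtained by restricting the consequence relation. In $\JD$ modus ponens applies to obligations without restriction, and we may choose only which axioms have reasons. The locks are what makes this choice sufficient.

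Theorem~\ref{t:pi2} belongs to the tradition of Linial and Post~\cite{LinialPost}, in which computations are coded into propositional calculi; see~\cite{Bokov} for later results. Whether finitely many tautologies axiomatize classical logic is undecidable, but it is a $\Sigma^0_1$ question, since it suffices to derive three axioms. Theorem~\ref{t:pi2} shows that refutation completeness admits no finite certificates of this kind.

The example has limits. It is designed to show what is possible, and we do not propose it as an account of practical reasoning. Part~1 of Theorem~\ref{t:main} holds only up to equivalence, since an obligation $A$ yields obligations $U\to A$ whose tautological tag $U$ mentions new atoms. Part~2 needs some restriction on the formulas. Indeed, if any axiom $T$ has a reason, then $t:(T\to P)$ yields an obligation that $P$, which it does not in $\JD_\emptyset$.

Finally, our specifications are closed under substitution but are not schematic with respect to the six schemes. Lemma~\ref{l:schematic} shows that this is unavoidable in Theorem~\ref{t:main}. They become schematic if their finitely many generators are listed as additional, redundant axiom schemes. More generally, admitting further tautologies as axioms does not change the logics $\JD_{\CS_M}$, so the example and the hardness result persist.

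\section{Conclusion}

Serial completeness requires a constant specification to detect all conflicts among obligations. It does not require the specification to produce Ross's inference. For $\JD$ over Church's axioms, with general subset models or serial Fitting models, we have shown:
\begin{enumerate}
\item $\JDCS$ is complete if and only if it is closed under $\Drule{k}$ for every $k$. For schematic $\CS$, this is equivalent to axiomatic appropriateness.
\item For some finitely generated $\CS$, the logic $\JDCS$ is complete and decidable, and consistent obligations yield no propositional obligation that depends on a new atom.
\item No rule $\Drule{k}$ implies $\Drule{k+1}$, even for finitely generated $\CS$.
\item Completeness is a $\Pi^0_2$-complete property of finitely generated $\CS$.
\end{enumerate}
So one can avoid Ross's paradox without giving up the serial semantics. A semantics such as that of~\cite{FGLS} is still needed if the specification is to be chosen freely, and no algorithm can tell for which choices it is needed.

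\begin{thebibliography}{99}

\bibitem{AB}
A.~R. Anderson and N.~D. Belnap.
\emph{Entailment: The Logic of Relevance and Necessity}, vol.~I.
Princeton University Press, 1975.

\bibitem{Bokov}
G.~V. Bokov.
Undecidable problems for propositional calculi with implication.
arXiv:1502.00978, 2015.

\bibitem{BPP}
S.~Bonzio, F.~Paoli, and M.~Pra Baldi.
\emph{Logics of Variable Inclusion}.
Springer, 2022.

\bibitem{Chellas}
B.~F. Chellas.
\emph{Modal Logic: An Introduction}.
Cambridge University Press, 1980.

\bibitem{Church}
A.~Church.
\emph{Introduction to Mathematical Logic}.
Princeton University Press, 1956.

\bibitem{DLOP}
T.~Dalmonte, B.~Lellmann, N.~Olivetti, and E.~Pimentel.
Hypersequent calculi for non-normal modal and deontic logics: countermodels and optimal complexity.
\emph{Journal of Logic and Computation}, 31, 2021.

\bibitem{FGLS}
F.~L.~G. Faroldi, M.~Ghari, E.~Lehmann, and T.~Studer.
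Impossible and conflicting obligations in justification logic.
In \emph{Deontic Logic and Normative Systems, DEON 2020/2021}. College Publications, 2021.
Cited from arXiv:2309.15763.

\bibitem{FGLSjournal}
F.~L.~G. Faroldi, M.~Ghari, E.~Lehmann, and T.~Studer.
Consistency and permission in deontic justification logic.
\emph{Journal of Logic and Computation}, doi:10.1093/logcom/exac045.

\bibitem{FP}
F.~L.~G. Faroldi and T.~Protopopescu.
A hyperintensional logical framework for deontic reasons.
\emph{Logic Journal of the IGPL}, 27, 2019.

\bibitem{GO}
N.~Galatos and H.~Ono.
Glivenko theorems for substructural logics over FL.
\emph{Journal of Symbolic Logic}, 71, 2006.

\bibitem{Glivenko}
V.~Glivenko.
Sur quelques points de la logique de M.~Brouwer.
\emph{Acad\'emie Royale de Belgique, Bulletins de la Classe des Sciences}, 15, 1929.

\bibitem{Kuznets00}
R.~Kuznets.
On the complexity of explicit modal logics.
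In \emph{Computer Science Logic}, LNCS 1862, pages 371--383. Springer, 2000.

\bibitem{KuznetsPhD}
R.~Kuznets.
\emph{Complexity Issues in Justification Logic}.
PhD thesis, City University of New York, 2008.

\bibitem{KS}
R.~Kuznets and T.~Studer.
Justifications, ontology, and conservativity.
In \emph{Advances in Modal Logic}, vol.~9, pages 437--458. College Publications, 2012.

\bibitem{LP}
T.~L\'avi\v{c}ka and A.~P\v{r}enosil.
Syntactical approach to Glivenko-like theorems.
Abstract, SYSMICS 2019.

\bibitem{LS}
E.~Lehmann and T.~Studer.
Subset models for justification logic.
arXiv:1902.02707, revised version.

\bibitem{LinialPost}
S.~Linial and E.~L. Post.
Recursive unsolvability of the deducibility, Tarski's completeness, and independence of axioms problems of the propositional calculus (abstract).
\emph{Bulletin of the American Mathematical Society}, 55, 1949.

\bibitem{Minsky}
M.~L. Minsky.
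\emph{Computation: Finite and Infinite Machines}.
Prentice-Hall, 1967.

\bibitem{Pacuit}
E.~Pacuit.
A note on some explicit modal logics.
In \emph{Proceedings of the 5th Panhellenic Logic Symposium}, pages 117--125, 2005.

\bibitem{Ross}
A.~Ross.
Imperatives and logic.
\emph{Theoria}, 7, 1941.

\bibitem{Soare}
R.~I. Soare.
\emph{Recursively Enumerable Sets and Degrees}.
Springer, 1987.

\bibitem{Studer}
T.~Studer.
Justification logic enjoys the strong finite model property.
arXiv:1506.06933, 2015.

\end{thebibliography}

\end{document}
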